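\documentclass[11pt,oneside]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{geometry}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title[The Exact Worst Case of the KGM Sampler]{Monotonicity and the Exact Worst Case of the Kent--Ganeiber--Mardia Sampler in Every Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

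\begin{abstract}
The rejection sampler of Kent, Ganeiber and Mardia uses angular central Gaussian (ACG) proposals to simulate Bingham distributions, both on the sphere and on orthonormal $r$-frames in $\R^{d}$. For the sphere, they found empirically that high concentration is the worst case, and Power recently proved that the acceptance probability is at least $0.759/\sqrt{d}$.

We prove that in every rank $1\le r<d$, the acceptance probability $\alpha_r(D)$ is a strictly decreasing function of each gap between consecutive eigenvalues $\lambda_1\le\dots\le\lambda_d$ of the parameter $D$. This determines the worst case exactly when the $r$ smallest eigenvalues are prescribed, and gives
\[
\alpha_r(D)>\frac{c_r}{d^{r(r+1)/4}}\exp\Big(-\frac1r\sum_{i=1}^{r}(\lambda_i-\lambda_1)^2\Big)
\]
with an explicit and optimal constant $c_r$. On the sphere, the exponential factor is one, $c_1=\sqrt{2/\e}=0.857\ldots$, and no other ACG proposal does better. For $2\le r\le d-2$, no choice of ACG proposal admits a bound which is uniform in $D$. The main step is a majorisation inequality between the second moments of the target and those of the Gaussian behind the proposal.
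\end{abstract}

\maketitle

\section{Introduction}

Bingham laws are standard models for a random axis, and more generally for a random subspace. For $1\le r\le d$, let $\V_{d,r}=\{X\in\R^{d\times r}:X^\top X=\Id_r\}$, and let $\sigma_{d,r}$ be its uniform probability measure. We call $r$ the rank. In rank one, $\V_{d,1}$ is the unit sphere.

\begin{defn}
For a symmetric $D\in\R^{d\times d}$, the law $\mathsf{Bingham}_r(D)$ has density
\[
\pi_D(X)=\frac{\exp\left(-\tr X^\top DX\right)}{Z(D)},\qquad Z(D)=\int\exp\left(-\tr U^\top DU\right)\sigma_{d,r}(\dd U),
\]
relative to $\sigma_{d,r}$. We write $\lambda_1\le\dots\le\lambda_d$ for the eigenvalues of $D$, and call $\lambda_{k+1}-\lambda_k$ its $k$th \emph{gap}.
\end{defn}

Kent, Ganeiber and Mardia (\cite{KGM13,KGM18}, hereafter KGM) call this the balanced matrix Bingham distribution. They simulate it by rejection from the following family; see \cite[Sections 3 and 7]{KGM13}.

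\begin{defn}
For $B\succ0$, let $Y\in\R^{d\times r}$ have independent $\mathcal N(0,B^{-1})$ columns. The law of $X=Y(Y^\top Y)^{-1/2}$ is denoted $\mathsf{ACG}_r(B)$. Its density relative to $\sigma_{d,r}$ is (see \cite{Chikuse})
\[
q_B(X)=(\det B)^{r/2}\det\left(X^\top BX\right)^{-d/2}.
\]
\end{defn}

On the sphere, KGM computed the efficiency of their method in the high-concentration limit, where it is asymptotic to $\sqrt{2/(\e d)}$. They reported, on empirical grounds, that this limit is the worst case and that less concentrated targets are easier. In higher rank, they left the efficiency for further investigation.

The closest earlier result is that of Power \cite{Power}, who proved that on the sphere the acceptance probability is at least $c_\star/\sqrt d$ for every $D$, where $c_\star=0.759\ldots$. This settles the order of the worst case in rank one. It leaves open the value of the worst case, the monotonicity in the concentration, and all higher ranks.

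We answer these three questions together. Widening any one gap of $D$ strictly lowers the acceptance probability (Theorem \ref{thm:mono}). From this we obtain the exact infimum of the acceptance probability when the $k$ smallest eigenvalues are prescribed, for any $r\le k<d$ (Theorem \ref{thm:main}). The case $r=k=1$ confirms KGM's observation in every dimension, and replaces $c_\star$ by the optimal constant $\sqrt{2/\e}$. For fixed $r$ and bounded $\lambda_r-\lambda_1$, the worst-case expected number of proposals has order exactly $d^{r(r+1)/4}$. We also find the best uniform guarantee available from arbitrary ACG proposals, which is zero when $2\le r\le d-2$ (Theorem \ref{thm:opt}). Some spectral condition is therefore unavoidable in those ranks.

We proceed as follows. After recalling the sampler, we express its acceptance probability as a density, whose logarithmic gradient is a difference of second moments. We control the sign of the partial sums of this gradient by combining i) integration by parts along rotations, ii) an elementary inequality for projections, and iii) a continuity argument in the eigenvalues. The guarantees and their sharpness follow, and we finish with a comparison to earlier work.

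\section{Target and proposal}

Take $\beta>-2\lambda_1$, so that $B=\beta\Id_d+2D$ is positive definite. Let $s_1,\dots,s_r$ be the eigenvalues of $X^\top BX$. Since $\tr X^\top BX=r\beta+2\tr X^\top DX$, we have
\begin{equation}\label{eq:ratio}
\frac{\pi_D(X)}{q_B(X)}=\frac1\alpha\prod_{a=1}^r\varphi(s_a),\qquad\varphi(s):=\left(\frac sd\right)^{d/2}\e^{(d-s)/2},
\end{equation}
where
\begin{equation}\label{eq:alpha}
\alpha=\left(\frac{\e}{d}\right)^{rd/2}(\det B)^{r/2}\,\e^{-r\beta/2}\,Z(D).
\end{equation}
The function $\varphi$ increases on $[0,d]$, decreases on $[d,\infty)$, and has $\varphi(d)=1$. The KGM sampler draws $X\sim\mathsf{ACG}_r(B)$ and accepts it with probability $\prod_a\varphi(s_a)$. By \eqref{eq:ratio}, an accepted draw has law $\pi_D$, and the overall acceptance probability is $\alpha$.

The logarithm of \eqref{eq:alpha} is strictly concave in $\beta$. In every rank it is maximised at the unique solution of
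\begin{equation}\label{eq:tune}
\sum_{i=1}^d w_i=1,\qquad w_i:=\frac1{b_i},\qquad b_i:=\beta+2\lambda_i>0.
\end{equation}
This is KGM's tuning, and we use it unless stated otherwise. The resulting acceptance probability depends only on the spectrum of $D$, so we take $D=\diag(\lambda_1,\dots,\lambda_d)$ and write it as
\[
\alpha_r(D)=\alpha_r(\lambda_1,\dots,\lambda_d).
\]
The number of arguments indicates the dimension. A common shift of the eigenvalues is absorbed by $\beta$, so $\alpha_r$ is a function of the gaps alone. It equals one when all gaps vanish.

When $d=r$, the target is uniform and $Z(D)=\exp(-\tr D)$. Nobody would run the sampler in this case, but its acceptance probability will arise as a limit. By \eqref{eq:alpha},
\begin{equation}\label{eq:square}
\alpha_r(\lambda_1,\dots,\lambda_r)=\prod_{i=1}^r\Big(\frac{\tilde b_i}{r}\Big)^{r/2}\e^{(r-\tilde b_i)/2},\qquad\tilde b_i=\tilde\beta+2\lambda_i>0,\quad\sum_{i=1}^r\frac1{\tilde b_i}=1.
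\end{equation}

\section{Conditioning turns the acceptance probability into a density}

Let $\Gamma_r(a)=\pi^{r(r-1)/4}\prod_{j=0}^{r-1}\Gamma(a-j/2)$ be the multivariate gamma function, and put
\[
g_r(d):=\frac{1}{\Gamma_r(d/2)}\left(\frac{d}{2\e}\right)^{rd/2},\qquad d\ge r.
\]
Then \eqref{eq:alpha} can be rewritten as
\begin{equation}\label{eq:density}
g_r(d)\,\alpha_r(\lambda_1,\dots,\lambda_d)=\frac{(\det B)^{r/2}}{2^{rd/2}\,\Gamma_r(d/2)}\int\exp\left(-\tfrac12\tr X^\top BX\right)\sigma_{d,r}(\dd X).
\end{equation}
In matrix polar coordinates, the right-hand side is the density of $Y^\top Y$ at its mean $\Id_r$, and conditioning $Y$ on $Y^\top Y=\Id_r$ produces the target. For $r=1$ this is Power's interpretation of the acceptance probability \cite{Power}. The corresponding representation of $Z(D)$ underlies the saddlepoint approximations of \cite{KW,KPW}. Our proofs use only the identity \eqref{eq:density} itself.

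We next ask how this density varies with $\lambda$. For $X\sim\pi_D$, put
\[
P=XX^\top,\qquad p_i=\E[P_{ii}],\qquad\delta_i=rw_i-p_i,\qquad h_k=\sum_{i=1}^k\delta_i.
\]
Here $rw_i$ and $p_i$ are the mean squared lengths of the $i$th row of $Y$ before and after conditioning. Since $\tr P=r$, we have $h_0=h_d=0$.

By the implicit function theorem, the solution $\beta$ of \eqref{eq:tune} is a smooth function of $\lambda\in\R^d$, ordered or not. Hence so are $\alpha_r$, $w_i$, $p_i$ and $h_k$. The derivative of \eqref{eq:alpha} in $\beta$ vanishes at the tuned value, and $\partial_{\lambda_i}\log Z=-p_i$. Therefore $\partial_{\lambda_i}\log\alpha_r=\delta_i$. Widening the $k$th gap means raising $\lambda_{k+1},\dots,\lambda_d$ together, and so
\begin{equation}\label{eq:gap}
\frac{\dd}{\dd t}\Big|_{t=0}\log\alpha_r(\lambda_1,\dots,\lambda_k,\lambda_{k+1}+t,\dots,\lambda_d+t)=\sum_{j>k}\delta_j=-h_k.
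\end{equation}
Monotonicity thus amounts to $h_k\ge0$ for every $k$. In words, conditioning should move mass away from the $k$ directions in which the Gaussian has the most variance.

\section{Moment and density bounds}

Throughout this section, $1\le r<d$. The symbol $\sum_{i\le k<j}$ denotes the double sum over $1\le i\le k$ and $k<j\le d$.

\subsection{A rotation identity}

Fix $i\ne j$, and let $x_1^\top,\dots,x_d^\top$ be the rows of $X$. The rotations
\[
(x_i,x_j)\mapsto(x_i\cos\theta+x_j\sin\theta,\ -x_i\sin\theta+x_j\cos\theta)
\]
preserve $\sigma_{d,r}$. Write $\mathcal R$ for the derivative along them at $\theta=0$. Since $P_{ij}=\langle x_i,x_j\rangle$,
\[
\mathcal RP_{ij}=P_{jj}-P_{ii},\qquad\mathcal R\tr(DP)=2(\lambda_i-\lambda_j)P_{ij}=(b_i-b_j)P_{ij}.
\]
By invariance, $\mathcal R\left(P_{ij}\e^{-\tr(DP)}\right)$ has integral zero, which says that
\[
p_i-p_j=(b_j-b_i)\,\E[P_{ij}^2].
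\]
Identities of this kind are standard for angular integrals; see for instance \cite{BE}. The weights satisfy the parallel identity $w_i-w_j=(b_j-b_i)w_iw_j$. Subtracting, we obtain
\begin{equation}\label{eq:rot}
\delta_i-\delta_j=(b_j-b_i)\,\kappa_{ij},\qquad\kappa_{ij}:=rw_iw_j-\E[P_{ij}^2].
\end{equation}

\subsection{An inequality across a cut}

Fix $1\le k<d$, and let
\[
Q=\sum_{i\le k}x_ix_i^\top\in\R^{r\times r},\qquad\tau=\tr Q=\sum_{i\le k}P_{ii}.
\]
We have $\sum_{j>k}x_jx_j^\top=\Id_r-Q$, and $\tr(Q^2)\ge\tau^2/r$ by Cauchy--Schwarz. Thus
\[
\sum_{i\le k<j}P_{ij}^2=\tr\left(Q(\Id_r-Q)\right)\le\tau-\frac{\tau^2}{r}.
\]
On coordinate frames, $\tau$ takes the distinct values $\min(r,k)$ and $\max(0,r+k-d)$. As $\tau$ is continuous and $\pi_D$ has full support, its variance is positive. Hence
\[
\sum_{i\le k<j}\E[P_{ij}^2]<\E[\tau]-\frac{\E[\tau]^2}{r}.
\]
Put $\omega=\sum_{i\le k}w_i$. If $h_k=0$, then $\E[\tau]=r\omega$, and the right-hand side equals $r\omega(1-\omega)$. By \eqref{eq:tune}, this is $\sum_{i\le k<j}rw_iw_j$. We conclude that
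\begin{equation}\label{eq:cut}
h_k=0\quad\Longrightarrow\quad\sum_{i\le k<j}\kappa_{ij}>0.
\end{equation}

\subsection{Majorisation by continuity}

We first show that the desired inequalities improve themselves. For ordered $\lambda$ and $1\le k<d$, we claim that
\begin{equation}\label{eq:self}
h_1,\dots,h_{d-1}\ge0\ \text{ and }\ \lambda_k<\lambda_{k+1}\quad\Longrightarrow\quad h_k>0.
\end{equation}
Suppose that the hypotheses hold and that $h_k=0$. Since $b_k<b_{k+1}$, we may define
\[
u_i=\sum_{j>k}\frac1{b_j-b_i}\quad(i\le k),\qquad v_j=\sum_{i\le k}\frac1{b_j-b_i}\quad(j>k).
\]
These satisfy $u_1\le\dots\le u_k$ and $v_{k+1}\ge\dots\ge v_d$. Apply \eqref{eq:rot} and sum by parts, using $h_0=h_k=h_d=0$:
\begin{align*}
\sum_{i\le k<j}\kappa_{ij}&=\sum_{i\le k}\delta_iu_i-\sum_{j>k}\delta_jv_j\\
&=-\sum_{i=1}^{k-1}h_i\,(u_{i+1}-u_i)-\sum_{j=k+1}^{d-1}h_j\,(v_j-v_{j+1})\le0.
\end{align*}
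This contradicts \eqref{eq:cut}, and proves \eqref{eq:self}.

Now consider
\[
\mathcal C=\{\lambda\in\R^d:\lambda_1<\dots<\lambda_d\},\qquad\mathcal U=\{\lambda\in\mathcal C:h_1,\dots,h_{d-1}>0\}.
\]
The set $\mathcal U$ is open by continuity. It is also closed in $\mathcal C$: at a limit point in $\mathcal C$ every $h_k$ is non-negative, and hence positive by \eqref{eq:self}.

To see that $\mathcal U$ is non-empty, start from $\lambda=0$. There $w_i=1/d$ and $p_i=r/d$, so every $h_k$ vanishes. By permutation symmetry, the numbers $\kappa_{ij}$ with $i\ne j$ are all equal at this point, and \eqref{eq:cut} shows that they are positive. They remain positive near $0$. For $\lambda\in\mathcal C$ close to $0$, \eqref{eq:rot} then gives $\delta_1>\dots>\delta_d$. A strictly decreasing sequence with sum zero has positive proper partial sums, so $\lambda\in\mathcal U$.

Since $\mathcal C$ is connected, $\mathcal U=\mathcal C$. By continuity, $h_k\ge0$ for every ordered $\lambda$, ties included. A last application of \eqref{eq:self} gives $h_k>0$ whenever the $k$th gap is positive. Together with \eqref{eq:gap}, this proves the following.

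\begin{thm}\label{thm:mono}
Let $1\le r<d$, let $D=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\le\dots\le\lambda_d$, and let $X\sim\mathsf{Bingham}_r(D)$. With $\beta$ as in \eqref{eq:tune},
\[
\sum_{i=1}^k\E\left[(XX^\top)_{ii}\right]\le\sum_{i=1}^k\frac{r}{\beta+2\lambda_i},\qquad1\le k<d,
\]
and the inequality is strict if $\lambda_k<\lambda_{k+1}$. The acceptance probability $\alpha_r(D)$ is a strictly decreasing function of each of the $d-1$ gaps, the others being held fixed. In particular, $t\mapsto\alpha_r(tD)$ is strictly decreasing on $[0,\infty)$ unless $D$ is a multiple of the identity.
\end{thm}

\subsection{An infinite gap lowers the dimension}

Let $r\le k<d$. We show that
\begin{equation}\label{eq:limit}
\lim_{t\to\infty}g_r(d)\,\alpha_r(\lambda_1,\dots,\lambda_k,\lambda_{k+1}+t,\dots,\lambda_d+t)=g_r(k)\,\alpha_r(\lambda_1,\dots,\lambda_k).
\end{equation}
Split the tuned matrix on the left as $\diag(B_t',B_t'')$, with blocks of sizes $k$ and $d-k$. For $j>k$ we have $b_j>b_j-b_1\ge2t$. Hence $\sum_{i\le k}(\beta+2\lambda_i)^{-1}\to1$. This sum is continuous and strictly decreasing in $\beta$, so $B_t'$ converges to the tuned matrix $B'$ of the $k$-dimensional problem. In particular, $B_t''=2t\Id_{d-k}+\mathcal O(1)$.

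We use a classical decomposition of $\sigma_{d,r}$. The last $d-k$ rows of a uniform frame form a matrix $V$ with Lebesgue density
\begin{equation}\label{eq:block}
\frac{\Gamma_r(d/2)}{\pi^{r(d-k)/2}\,\Gamma_r(k/2)}\,\rho(V),\qquad\rho(V)=\det\left(\Id_r-V^\top V\right)^{(k-r-1)/2},
\end{equation}
on $\{V^\top V\prec\Id_r\}$. To check this, write the frame as $G(G^\top G)^{-1/2}$, where $G$ is standard Gaussian with row blocks $G'$ and $G''$. Since $k\ge r$, the matrix $W'=G'^\top G'$ has the Wishart density
\[
\frac{(\det W')^{(k-r-1)/2}\,\e^{-\tr W'/2}}{2^{rk/2}\,\Gamma_r(k/2)}.
\]
Change variables from $(W',G'')$ to $W=W'+G''^\top G''$ and $V=G''W^{-1/2}$. This introduces the Jacobian factor $(\det W)^{(d-k)/2}$, and integrating out $W$ leaves \eqref{eq:block}. The first $k$ rows of the frame equal $U(\Id_r-V^\top V)^{1/2}$ for some $U\in\V_{k,r}$. By invariance under the left action of $\mathrm O(k)$, the frame $U$ is uniform and independent of $V$.

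Substituting into \eqref{eq:density}, the expression under the limit in \eqref{eq:limit} becomes
\begin{equation}\label{eq:split}
\frac{(\det B_t')^{r/2}}{2^{rk/2}\,\Gamma_r(k/2)}\int_{V^\top V\prec\Id_r}\gamma_t(V)\,\rho(V)\,J(B_t',V)\,\dd V,
\end{equation}
where
\begin{align*}
\gamma_t(V)&=(2\pi)^{-r(d-k)/2}(\det B_t'')^{r/2}\exp\left(-\tfrac12\tr V^\top B_t''V\right),\\
J(M,V)&=\int\exp\left(-\tfrac12\tr\left[U^\top MU\,(\Id_r-V^\top V)\right]\right)\sigma_{k,r}(\dd U).
\end{align*}
The function $J$ is jointly continuous, and $0<J\le1$ in \eqref{eq:split}. The Gaussian probability densities $\gamma_t$ concentrate at $V=0$.

On $\{\|V\|_{\mathrm F}>1/2\}$ we have $\gamma_t=\mathcal O\left(t^{r(d-k)/2}\e^{-t/4}\right)$ uniformly. As $\rho$ is integrable, this region contributes nothing in the limit. On the compact set $\{\|V\|_{\mathrm F}\le1/2\}$, the function $\rho$ is continuous with $\rho(0)=1$, and $J(B_t',\cdot)\to J(B',\cdot)$ uniformly. The integral in \eqref{eq:split} therefore tends to $J(B',0)$. Comparing with \eqref{eq:density} in dimension $k$ gives \eqref{eq:limit}.

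\subsection{The exact acceptance guarantee}

By Theorem \ref{thm:mono}, the convergence in \eqref{eq:limit} is strictly decreasing. The limit is thus a strict lower bound for the value at $t=0$, and is the best bound depending only on $\lambda_1,\dots,\lambda_k$. Two elementary estimates make it easier to read.

First, shift so that $\lambda_1=0$, and evaluate \eqref{eq:alpha} in dimension $k$ at $\beta=k$. This cannot exceed the tuned value. Jensen's inequality gives $Z\ge\exp\left(-\frac rk\sum_{i\le k}\lambda_i\right)$, and $\log(1+x)-x\ge-x^2/2$ for $x\ge0$. Hence
\[
\log\alpha_r(\lambda_1,\dots,\lambda_k)\ge\frac r2\sum_{i=1}^k\left[\log\left(1+\frac{2\lambda_i}{k}\right)-\frac{2\lambda_i}{k}\right]\ge-\frac r{k^2}\sum_{i=1}^k\lambda_i^2.
\]

Second, $(\log\Gamma)'(x)\le\log x$ implies that $\Gamma(a-j/2)\ge a^{-j/2}\Gamma(a)$ for $0\le j<2a$. Combining this with Stirling's bound $\Gamma(a)>\sqrt{2\pi}\,a^{a-1/2}\e^{-a}$ at $a=d/2$ gives
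\[
g_r(d)<2^{-r/2}\left(\frac d{2\pi}\right)^{r(r+1)/4}.
\]
By Stirling's formula, the ratio of the two sides tends to one as $d\to\infty$ with $r$ fixed. Define
\[
A_{d,r}:=\frac{g_r(r)}{g_r(d)},\qquad c_r:=2^{r/2}(2\pi)^{r(r+1)/4}g_r(r).
\]
Then $d^{r(r+1)/4}A_{d,r}$ exceeds $c_r$ and converges to it. We have proved our main result.

\begin{thm}\label{thm:main}
Let $1\le r\le k<d$. For every symmetric $D\in\R^{d\times d}$,
\[
\alpha_r(D)>\frac{g_r(k)}{g_r(d)}\,\alpha_r(\lambda_1,\dots,\lambda_k)\ge\frac{g_r(k)}{g_r(d)}\exp\Big(-\frac r{k^2}\sum_{i=1}^k(\lambda_i-\lambda_1)^2\Big).
\]
The middle expression is the infimum of $\alpha_r$ over all parameters whose $k$ smallest eigenvalues are $\lambda_1,\dots,\lambda_k$. For $k=r$ it is given by \eqref{eq:square}. In particular,
\[
\inf\{\alpha_r(D):\lambda_1=\dots=\lambda_r\}=A_{d,r},
\]
and for every $D$,
\[
\alpha_r(D)>\frac{c_r}{d^{r(r+1)/4}}\exp\Big(-\frac1r\sum_{i=1}^r(\lambda_i-\lambda_1)^2\Big).
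\]
No constant larger than $c_r$ is valid for all $d>r$.
\end{thm}

The first two constants are $c_1=\sqrt{2/\e}$ and $c_2=4\sqrt{2\pi}/\e^2=1.356\ldots$. The class $\lambda_1=\dots=\lambda_r$ contains every law with density proportional to $\exp\left(T\tr(\Pi XX^\top)\right)$, where $T\ge0$ and $\Pi$ is an orthogonal projection of rank $r$. These are the isotropic models for a subspace scattered about a given one. On the sphere, the class contains all parameters.

\begin{cor}\label{cor:sphere}
For every $d\ge2$,
\[
\inf_D\alpha_1(D)=A_{d,1}=\frac{\Gamma(d/2)}{\sqrt{2\pi\e}}\left(\frac{2\e}{d}\right)^{d/2}>\sqrt{\frac{2}{\e d}},
\]
and the infimum is not attained. The expected number of proposals per sample is therefore less than $\sqrt{\e d/2}=(1.165\ldots)\sqrt d$.
\end{cor}

For example, when $d=3$ the worst case is $\e/3^{3/2}=0.523\ldots$. Under the constraint $\lambda_1=\lambda_2$, Theorem \ref{thm:main} with $k=2$ raises it to $g_1(2)/g_1(3)=0.795\ldots$. KGM's simulations at $\diag(0,100,100)$ and $\diag(0,0,100)$ gave $53\%$ and $80\%$ respectively \cite[Table 2]{KGM13}.

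In higher rank, the spread $\Delta=\lambda_r-\lambda_1$ is the only way for the sampler to degenerate in a fixed dimension. Theorem \ref{thm:main} bounds $\alpha_r$ away from zero when $\Delta$ is bounded. Conversely, by the Courant--Fischer theorem, the largest eigenvalue of $X^\top BX$ is always at least $b_r>2\Delta$. For $\Delta\ge d/2$ this gives $\alpha_r(D)\le\varphi(2\Delta)=(2\e\Delta/d)^{d/2}\e^{-\Delta}$.

\subsection{Sharpness among all ACG proposals}

One might hope to do better with a different proposal matrix, or with a tighter rejection constant. The best acceptance probability available in this way is
\[
\alpha_r^{\mathrm{opt}}(D):=\sup_{C\succ0}\ \min_{X\in\V_{d,r}}\frac{q_C(X)}{\pi_D(X)}\ \ge\ \alpha_r(D).
\]
We use a standard consequence of Jensen's inequality. For $M\succ0$ and a random $U\in\V_{d,r}$,
\begin{equation}\label{eq:logdet}
\E[UU^\top]=\frac rd\Id_d\quad\Longrightarrow\quad\E\left[\log\det(U^\top MU)\right]\ge\frac rd\log\det M.
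\end{equation}
Indeed, rotate the columns of $U$ so that $U^\top MU$ is diagonal, and apply $\log(u^\top Mu)\ge u^\top(\log M)u$ to each column. This gives $\log\det(U^\top MU)\ge\tr(UU^\top\log M)$, and it remains to take expectations.

\subsubsection*{Parameters for which KGM is optimal}

Suppose that every eigenvalue of $D$ has multiplicity at least $r$, which is automatic on the sphere. Let $n_1,n_2,\dots$ be the multiplicities, and let $\bar w_1,\bar w_2,\dots$ be the corresponding weights. Take independent uniform frames $U_l\in\V_{n_l,r}$, and form $X$ by stacking the blocks $\sqrt{n_l\bar w_l}\,U_l$. Then
\[
X^\top X=\sum_ln_l\bar w_l\,\Id_r=\Id_r,\qquad X^\top BX=\sum_ln_l\,\Id_r=d\,\Id_r.
\]
By \eqref{eq:ratio}, every realisation satisfies $q_B(X)=\alpha_r(D)\pi_D(X)$.

The frame $U=d^{-1/2}B^{1/2}X$ has independent centred blocks $\sqrt{n_l/d}\,U_l$, so $\E[UU^\top]=\frac rd\Id_d$. Given $C\succ0$, put $M=B^{-1/2}CB^{-1/2}$. By \eqref{eq:logdet},
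\[
\E\left[\log\frac{q_C(X)}{q_B(X)}\right]=\frac r2\log\det M-\frac d2\,\E\left[\log\det(U^\top MU)\right]\le0.
\]
Some realisation thus has $q_C(X)\le\alpha_r(D)\pi_D(X)$, and so $\alpha_r^{\mathrm{opt}}(D)=\alpha_r(D)$. When $d\ge2r$, this applies to $D=\diag(0_r,T\Id_{d-r})$, whose acceptance probability tends to $A_{d,r}$ as $T\to\infty$ by \eqref{eq:limit}.

The case $r=d-1$ reduces to the sphere. If $y$ is a unit vector orthogonal to the columns of $X$, then $XX^\top=\Id_d-yy^\top$ and $\det(X^\top CX)=(\det C)\,y^\top C^{-1}y$. Hence $\pi_D(X)$ and $q_C(X)$ equal the rank-one densities $\pi_{-D}(y)$ and $q_{C^{-1}}(y)$, and $\alpha_{d-1}^{\mathrm{opt}}(D)=\alpha_1(-D)$.

\subsubsection*{An obstruction in intermediate ranks}

Now let $2\le r\le d-2$. Put $m=r(d-r)$, which is the dimension of the Grassmannian of $r$-dimensional subspaces, and take $D_0=\diag(-\Id_{r-1},0_2,\Id_{d-r-1})$. Below, implied constants depend only on $d$ and $r$. The function
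\[
H(X):=\tr(X^\top D_0X)+r-1=\sum_{i<r}(1-P_{ii})+\sum_{j>r+1}P_{jj}
\]
is smooth and non-negative on the Grassmannian. It vanishes exactly on the circle of subspaces lying between the spans of the first $r-1$ and the first $r+1$ coordinate vectors.

Use the chart which sends $L=(L_{ji})_{j>r,\,i\le r}$ to the column space of $\binom{\Id_r}{L}$. In this chart,
\[
H=\sum_{i\le r<j}\left((D_0)_{jj}-(D_0)_{ii}\right)L_{ji}^2+\mathcal O\left(\|L\|^4\right).
\]
Every coefficient is positive except that of $L_{r+1,r}$, which is the direction of the circle. Rotations of the coordinates $r$ and $r+1$ preserve $H$ and act transitively on the circle. The Hessian is therefore transversally non-degenerate along all of it, and Laplace's method gives
\[
\int\exp\left(-H/\varepsilon^2\right)\dd\sigma_{d,r}\asymp\varepsilon^{m-1},\qquad\varepsilon\downarrow0.
\]

Let $L_0$ have a one in position $(r+1,r)$ and zeros elsewhere. Fix a matrix $K$ of the same shape with no vanishing minor, such as a Cauchy matrix. Let $X_\varepsilon$ be an orthonormal basis of the subspace with coordinate $L_0+\varepsilon K$. Since $L_0$ is a zero of the smooth non-negative function $H$, we have $H(X_\varepsilon)=\mathcal O(\varepsilon^2)$. Changing the signs of rows does not affect $H$. Thus, for every diagonal sign matrix $S$ and all small $\varepsilon$,
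\begin{equation}\label{eq:targetlarge}
\pi_{D_0/\varepsilon^2}(SX_\varepsilon)\gtrsim\varepsilon^{1-m}.
\end{equation}

For an $r$-element set $I\subset\{1,\dots,d\}$, let $\mu_I$ be the minor of $X_\varepsilon$ on the rows $I$, and write $[r]=\{1,\dots,r\}$. Up to sign and a factor of order one, $\mu_I$ is the minor of $L_0+\varepsilon K$ on the rows $I\setminus[r]$ and the columns $[r]\setminus I$. Consequently,
\[
|\mu_I|\asymp\varepsilon^{\nu(I)},\qquad\nu(I)=|I\setminus[r]|-\mathbf 1\{r+1\in I,\ r\notin I\}.
\]
The average of $\nu(I)$ over all $I$ is $\bar\nu=\frac md-\frac m{d(d-1)}$.

Take any $C\succ0$, with principal submatrices $C_{II}$, and choose $S$ uniformly at random. The off-diagonal terms in the Cauchy--Binet expansion average to zero, so
\[
\E\left[\det\left(X_\varepsilon^\top SCSX_\varepsilon\right)\right]=\sum_I\mu_I^2\det C_{II}\gtrsim\varepsilon^{2\bar\nu}(\det C)^{r/d}.
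\]
The last step uses the arithmetic--geometric mean inequality, followed by \eqref{eq:logdet} for a uniformly chosen coordinate frame. Hence some $S$ satisfies
\[
q_C(SX_\varepsilon)\lesssim\varepsilon^{-d\bar\nu}=\varepsilon^{-m+m/(d-1)},
\]
with a constant independent of $C$. Dividing by \eqref{eq:targetlarge} gives $\alpha_r^{\mathrm{opt}}(D_0/\varepsilon^2)\lesssim\varepsilon^{m/(d-1)-1}$. Finally, $m-(d-1)=(r-1)(d-r-1)>0$. We collect the conclusions.

\begin{thm}\label{thm:opt}
Let $1\le r<d$. If every eigenvalue of $D$ has multiplicity at least $r$, then $\alpha_r^{\mathrm{opt}}(D)=\alpha_r(D)$. If $d\ge2r$, then
\[
\inf\{\alpha_r^{\mathrm{opt}}(D):\lambda_1=\dots=\lambda_r\}=A_{d,r}.
\]
Over all symmetric parameters,
\[
\inf_D\alpha_r^{\mathrm{opt}}(D)=\begin{cases}A_{d,1},&r\in\{1,d-1\},\\0,&2\le r\le d-2.\end{cases}
\]
In the second case, $\alpha_r^{\mathrm{opt}}(TD_0)=\mathcal O\left(T^{-(r-1)(d-r-1)/(2d-2)}\right)$ as $T\to\infty$.
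\end{thm}

\section{Comparing with earlier guarantees}

Power \cite{Power} bounds the rank-one density \eqref{eq:density} in two steps. A theorem of Sz\'ekely and Bakirov \cite{SB} locates the Gaussian measure of an ellipsoid, and the $S$-inequality of Lata\l a and Oleszkiewicz \cite{LO} converts that measure into a density. The outcome is the bound $0.214\ldots$, whereas the infimum is $g_1(1)=(2\pi\e)^{-1/2}=0.241\ldots$. Both tools concern a scalar radius. In rank $r$, one conditions on $r(r+1)/2$ quadratic constraints at once, and differentiating in the parameter lets us treat them together. The constant $A_{d,1}$ already appears in \cite{KGM13,Power} as a high-concentration limit. Corollary \ref{cor:sphere} shows that it is also a lower bound.

Densities at the mean also arise in the study of central sections of the simplex, through weighted sums of exponential variables; see Tang \cite{Tang} and Ambrus and G\'argy\'an \cite{AG}. That setting meets ours when $r=1$ and the eigenvalues occur in equal pairs. In this special case, the lower bound $g_1(2)=1/\e$ for \eqref{eq:density} can also be deduced from \cite{Tang}. Limits in which the Bingham law on the sphere loses a dimension, akin to \eqref{eq:limit} with $r=1$, are studied by Wu, Zhang and Zhang \cite{WZZ}. Theorem \ref{thm:mono} is what turns such a limit into an inequality at every finite concentration.

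Ge, Lee, Lu and Risteski \cite{GLLR} give a different exact sampler on the sphere. Its acceptance probability is bounded below by a constant, and its running time is polynomial in $d$ and the full range $\lambda_d-\lambda_1$. Our guarantee involves only $\lambda_r-\lambda_1$. After diagonalisation and tuning, a KGM proposal costs $\mathcal O(dr^2)$ arithmetic operations, counting an $r\times r$ matrix square root as $\mathcal O(r^3)$. For fixed $r$ and bounded $\lambda_r-\lambda_1$, an exact sample in the eigenbasis therefore has expected cost $\mathcal O\left(d^{1+r(r+1)/4}\right)$, however large the other eigenvalues are.

\section{Conclusion}

The efficiency of the KGM sampler decreases in every spectral gap, in every dimension and rank $r<d$. Its worst case can therefore be read off from a high-concentration limit. On the sphere this gives the exact value $A_{d,1}\sim\sqrt{2/(\e d)}$, which no ACG proposal improves. In rank $r$ it gives the sharp rate $d^{-r(r+1)/4}$, together with the exact dependence of the worst case on the $r$ smallest eigenvalues.

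We have not treated the Fisher--Bingham family, or the unbalanced laws with density proportional to $\exp\left(-\tr(NX^\top DX)\right)$. For the latter, the rotation identity persists with $P=XNX^\top$. This matrix is no longer a projection, however, so both the proposal and the inequality \eqref{eq:cut} would need to be replaced.

\end{document}
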